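# DENUMERABLE STATE DECISION PROCESSES WITH BOUNDED COSTS—STATIONARY RULES WITHOUT RECURRENCE CONDITIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** We consider a system which moves on a denumerable set $I$ of states at times $t=0,1,\cdots$. In state $i$ a decision $k$ is chosen from a set $K_i$, a cost $w_{ik}$ is paid, and the next state is $j$ with probability $q_{ij}(k)$. Let $Y_t$ and $W_t$ be the state and the cost at time $t$. As in Derman [6], $C$ is the class of all rules, possibly randomized and dependent on the history, and $C''$ is the class of non-randomized stationary rules. For $Y_0=i$ put

$$Q_{T,R}(i)=T^{-1}\textstyle\sum_{t=0}^{T-1}E_RW_t,\qquad Q_R(i)=\limsup_{T\to\infty}Q_{T,R}(i),$$

$$V_T(i)=\inf_{R\in C}Q_{T,R}(i),\qquad g(i)=\inf_{R\in C''}Q_R(i).$$

We shall use two assumptions.

(A) Each $K_i$ is a compact metric space, for instance a finite set, and $w_{ik}$ and $q_{ij}(k)$ are continuous in $k$.

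(B) The costs are bounded. We normalize them so that $0\le w_{ik}\le1$.

Our question is when anything can be gained by going outside $C''$. Derman [6] showed that an optimal rule may have to randomize, and asked whether it may have to be non-stationary. Fisher and Ross [11] showed that it may, and Ross [15] showed that all stationary rules may miss the optimum by a fixed amount.

The positive results have come mainly from two kinds of hypothesis. One is recurrence, uniform over the stationary rules, to a state or a finite set (Derman [6], Hordijk [12]; with several ergodic classes, Deppe [5], Dekker and Hordijk [4], Schäl [16]). The other is that remote states are expensive, or that the relative discounted costs obey suitable bounds (Borkar [1], Sennott [17]).

We make neither hypothesis. We first prove two theorems which hold for every system satisfying (A) and (B). Theorem 1 says that stationary rules can be merged. If a rule is valued by the expected upper limit of its average cost, then the best stationary value satisfies the first of the multichain optimality equations, and one rule of $C''$ nearly attains it from all states. The same is true of $Q_R$ whenever the averages converge under each stationary rule. Theorem 2 says that the least long-run average cost obtainable when the initial state, as well as the rule, may be chosen to suit the horizon is attained by a single rule of $C''$.

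Together these reduce our question to one about individual Markov chains. Consider the condition

(G) For each $R\in C''$ and $\epsilon>0$ there is a $T_0$, *which may depend on $R$*, such that $Q_{T,R}(i)\ge g(i)-\epsilon$ for all $i\in I$ and $T\ge T_0$.

Our main result, Theorem 4, is that under (A) and (B) this condition is necessary and sufficient for the same inequality to hold for *all rules in $C$, with one $T_0$*. In particular, (G) implies that $C''$ contains $\epsilon$-optimal rules for each initial state and that $V_T(i)\to g(i)$. The chains may be transient or null recurrent and may have infinitely many ergodic classes. When $I$ is finite (G) is automatic, and we recover the theorem of Chitashvili [3] and Feinberg [8] on compact decision sets. When (G) fails, we still show that a rule can gain on $C''$ no more than the fraction of time which it spends at infinity.

We then return to the theorems of [6]. Their hypotheses include positive recurrence, a bounded solution of the evaluation equations for each rule, and two bounds uniform over $C''$. We show that the second hypothesis alone gives an optimal rule in $C''$, and that the first two give convergence of policy improvement.

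Theorem 1 has predecessors for other criteria. Ornstein [14] constructed uniformly good stationary strategies for positive total rewards, and the last step of our proof uses his method. Feinberg and Sonin [9] studied the best stationary value for general total rewards. Kiefer, Mayr, Shirmohammadi and Totzke [13] carried Ornstein's method to tail objectives, assuming that stationary rules are nearly optimal among all rules. In that case the optimality equation is available from the start. Here it has to be proved, and this is the purpose of Lemma 2. In Theorem 2, the separation of an occupation measure into an invariant part and an escaping part is familiar from Borkar [1]. Fisher [10] is an early instance of passing from a property of each stationary rule to a property of all rules.

**2. Counterexamples.** The following examples mark the limits of the results.

The first is, in substance, that of Ross [15]. In state $n=0,1,\cdots$ the cost is 1, and one may advance to $n+1$ or turn back. On turning back, the system falls with probability $2^{-n}$ into an absorbing state of cost 1. Otherwise it returns to 0 through $n$ states of cost 0. Under every $R\in C''$ we have $Q_{T,R}(i)\to1$ for every $i$. The rule which turns back successively at $2,3,\cdots$ has $Q_R(0)\le3/4$. Thus the uniformity in $i$ cannot be dropped from (G).

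Nor can compactness be dropped from (A). Let state 1 be absorbing with cost 1. In state 0 let the cost be 0, and let decision $k=1,2,\cdots$ lead to state 1 with probability $2^{-k}$ and back to 0 otherwise. Then (G) holds with $g=1$, but making decision $t+2$ at time $t$ gives $Q_R(0)\le1/2$.

Two rules cannot be merged by following, in each state, the one which is better there. In Maitra's example (see [6]) one pays 1 in state $n$ and either advances to $n+1$ or stops, paying $1/(n+2)$ per period thereafter. Let $R$ stop at the even states and $S$ at the odd ones. In every state the better rule advances, so the combination never stops and is worse than both.

Merging may be impossible for $Q_R$ when averages oscillate. Take two deterministic infinite paths with costs $a_t$ and $1-a_t$, where the averages of $a_t$ have lower limit 0 and upper limit 1. At a state $s$ either path may be chosen. State 1 leads with equal probabilities to $s$ or to the first path, and state 2 to $s$ or to the second. Then $g(1)=g(2)=1/2$, while each $R\in C''$ has $Q_R=1$ at one of these states.

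Finally, let state $i=0,1,\cdots$ cost $1/(i+1)$, and let state 0 lead to $i\ge1$ with probability $2^{-i}$. In state $i\ge 1$, decision 2 returns the system to 0. Decision 1 returns it with probability $p_i$ and otherwise leaves it at $i$. With $p_i=0$ this is the second example of [6]. The averages of each $R\in C''$ converge uniformly in $i$, and $g=0$ is not attained in $C''$. Thus (G) does not give an exactly optimal rule in $C''$.

Now take $p_i=2^{-i}$. A rule making decision 1 at finitely many states has bounded mean times of passage to 0, so its averages converge uniformly to a positive constant. Every other rule of $C''$ is null recurrent. For it $Q_{T,R}(0)\to0$, and

$$Q_{T,R}(i)\le\min\{1/(i+1),\,2^i/T\}+Q_{T,R}(0)\to0$$

uniformly in $i$. Corollary 1 below therefore applies. However, the normalized optimal discounted cost tends to 0, so at each fixed state $i\ge1$ only decision 2 is discount optimal for discount factors near 1. The limit of the discount optimal rules is thus not average optimal. Corollary 1 is consequently not contained in results which obtain an optimal rule as such a limit.

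**3. Merging of stationary rules.** In this section the sets $K_i$ are arbitrary. For $R\in C''$ let $R(i)$ be its decision at $i$, $P_R$ its transition matrix and $w_R$ its cost vector. Call a bounded function $f$ *subharmonic* if $f(i)\le\sum_jq_{ij}(k)f(j)$ for all $i$ and $k$. Then $f(Y_t)$ is a submartingale under every rule.

A *regular criterion* is a family of functions $\gamma_R:I\to[0,1]$, $R\in C''$, such that

$$\gamma_R=P_R\gamma_R,\tag{1}$$

$$|\gamma_R(i)-\gamma_S(i)|\le\Pr\nolimits_R\{R(Y_t)\ne S(Y_t)\text{ for some }t\ge0\mid Y_0=i\}.\tag{2}$$

Under (B) we shall use two of these. The *pathwise criterion* is $E_R\limsup_TT^{-1}\sum_{t<T}W_t$. By Fatou's lemma it is at least $Q_R$. The *ultrafilter criterion* is the limit of $Q_{T,R}(i)$ along a fixed free ultrafilter on the integers. It equals $Q_R(i)$ whenever the averages converge.

For the first, (1) is the Markov property. For the second, it follows from $|P_RQ_{T,R}-Q_{T,R}|\le1/T$, since each row of $P_R$ is nearly carried by a finite set. For both, (2) is obtained by running the two chains together until the rules disagree.

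THEOREM 1. *Let $\gamma$ be a regular criterion and $\varphi=\inf_{R\in C''}\gamma_R$. Then*

$$\varphi(i)=\inf_k\textstyle\sum_jq_{ij}(k)\varphi(j),\qquad i\in I,\tag{3}$$

*and for every $\epsilon>0$ there is an $R^*\in C''$ with $\gamma_{R^*}(i)\le\varphi(i)+\epsilon$ for all $i$.*

We need two lemmas. The first will allow us to absorb a finite non-stationary beginning into a stationary rule.

LEMMA 1. *Let $S\in C''$ and let $H\subset I$ be finite. For each $i\in H$ let $L_i$ be a finite set of decisions containing $S(i)$. Then there is a $U\in C''$ such that $\gamma_U\le\gamma_S$ and*

$$\gamma_U(i)\le\textstyle\sum_jq_{ij}(k)\gamma_U(j),\qquad i\in H,\ k\in L_i.$$

PROOF. Suppose $\gamma_S(i)-\sum_jq_{ij}(k)\gamma_S(j)=a>0$ for some such $i$ and $k$. Let $S'$ be $S$ with its decision at $i$ changed to $k$. Under $S'$ the process $\gamma_S(Y_t)$ is a supermartingale which loses $a$ in expectation at each visit to $i$. Hence $i$ is visited only finitely often, with probability one, from any initial state. By (2), $E_{S'}|\gamma_{S'}(Y_t)-\gamma_S(Y_t)|\to0$. By (1),

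$$\gamma_{S'}(Y_0)=\lim_tE_{S'}\gamma_S(Y_t)\le\gamma_S(Y_0),$$

with strict inequality if $Y_0=i$. Repeat this step as long as possible. No rule can recur, and only finitely many are available. The last one is $U$.

LEMMA 2. *Let $R,S\in C''$, let $J\subset I$ be finite, and let $0<\epsilon<1$. Then there is a $U\in C''$ with $\gamma_U\le\min(\gamma_R,\gamma_S)+7\epsilon$ on $J$.*

PROOF. We shall use $R$ on one of a nested family of sets and $S$ outside it. The set is chosen so that $S$ is unlikely to touch it without going on to a smaller set, from which $R$ is unlikely to escape. Lemma 1 will take care of the passage between the two sets.

Put $m=\min(\gamma_R,\gamma_S)$, $u_0=m$ and $u_{n+1}=\min(m,P_Ru_n,P_Su_n)$. Then $u_n$ is the least value of $Em(Y_\sigma)$ obtainable with the decisions of $R$ and $S$ and a stopping time $\sigma\le n$. The $u_n$ decrease to a function $u$ satisfying $u\le m$, $u\le P_Ru$ and $u\le P_Su$.

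Take an integer $L\ge|J|/\epsilon$. Choose a rule using only these decisions, and a bounded stopping time $\sigma$, such that

$$Em(Y_\sigma)\le u(Y_0)+\epsilon^{L+2},\qquad Y_0\in J.\tag{4}$$

Let this rule follow $S$ from time $\sigma$ on. Probabilities and expectations without a subscript refer to it, with any $Y_0\in J$. Since $u(Y_t)$ is a submartingale, (4) and Markov's inequality give

$$\Pr\{m(Y_\sigma)-u(Y_\sigma)>\epsilon^{L+1}\}\le\epsilon.\tag{5}$$

For $1\le l\le L+1$ let

$$G_l=\{i:\gamma_R(i)-u(i)\le\epsilon^l\},$$

and let $\tau_l$ be the first time $t\ge\sigma$ at which $Y_t\in G_l$. The sets decrease, so the events $\{\tau_l<\infty,\ \tau_{l+1}=\infty\}$ are disjoint. Their probabilities, summed over $l\le L$ and $Y_0\in J$, total at most $|J|$. We can therefore fix $l\le L$ so that the event with this index has probability at most $\epsilon$ for every $Y_0\in J$. We can then fix an integer $n\ge\sigma$ so large that

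$$\Pr\{\tau_l<\infty,\ \tau_{l+1}>n\}\le2\epsilon,\qquad Y_0\in J.\tag{6}$$

Let $U_0$ agree with $R$ on $G_l$ and with $S$ elsewhere. Under $R$ the process $(\gamma_R-u)(Y_t)$ is a non-negative supermartingale. Hence the chain of $R$, started in $G_{l+1}$, leaves $G_l$ with probability at most $\epsilon$. By (2),

$$\gamma_{U_0}(i)\le\gamma_R(i)+\epsilon\le m(i)+2\epsilon,\qquad i\in G_{l+1}.\tag{7}$$

Again by (2),

$$\gamma_{U_0}(i)\le\gamma_S(i)+\Pr\nolimits_S\{G_l\text{ is visited}\mid Y_0=i\},\qquad i\in I.\tag{8}$$

Put $\rho=\min(\tau_{l+1},n)$. Apply (7) to $Y_\rho$ when $\tau_{l+1}\le n$, and (8) otherwise. Using (6), we get

$$E\gamma_{U_0}(Y_\rho)\le E[m(Y_\sigma);\tau_{l+1}=\sigma]+E[\gamma_S(Y_\rho);\tau_{l+1}>\sigma]+4\epsilon.$$

In the second term $\rho$ may be replaced by $\sigma$, because $\gamma_S(Y_t)$ is a martingale from time $\sigma$ on. If $\tau_{l+1}>\sigma$ and $\gamma_S(Y_\sigma)\ne m(Y_\sigma)$, then at $Y_\sigma$ we have $m-u=\gamma_R-u>\epsilon^{L+1}$. Thus, by (5) and (4),

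$$E\gamma_{U_0}(Y_\rho)\le Em(Y_\sigma)+5\epsilon\le m(Y_0)+6\epsilon.$$

Choose a finite set $H$ which contains $Y_0,\cdots,Y_n$ with probability at least $1-\epsilon$ for each $Y_0\in J$. Apply Lemma 1 to $U_0$ with $L_i=\{R(i),S(i)\}$. For the resulting rule $U$, the process $\gamma_U(Y_t)$ is a submartingale until $H$ is left. Hence

$$\gamma_U(Y_0)\le E\gamma_U(Y_\rho)+\epsilon\le E\gamma_{U_0}(Y_\rho)+\epsilon\le m(Y_0)+7\epsilon,$$

as required.

PROOF OF THEOREM 1. Fix $i$, $k$ and $\epsilon>0$. Let $J$ be a finite set with $\sum_{j\in J}q_{ij}(k)\ge1-\epsilon$. Repeated use of Lemma 2 gives an $S\in C''$ with $\gamma_S\le\varphi+\epsilon$ on $J$. Lemma 1, with $H=\{i\}$ and $L_i=\{S(i),k\}$, gives

$$\varphi(i)\le\gamma_U(i)\le\textstyle\sum_jq_{ij}(k)\gamma_S(j)\le\sum_jq_{ij}(k)\varphi(j)+2\epsilon.$$

So $\varphi$ is subharmonic. The opposite inequality in (3) follows from $\gamma_R=P_R\gamma_R\ge P_R\varphi$.

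Next take any $R\in C''$ and $\delta>0$, and put $G=\{i:\gamma_R(i)\le\varphi(i)+\delta\}$. Restrict the system by allowing only the decisions of $R$ on $G$. Let $\varphi'$ be the best stationary value of the restricted system. We claim that

$$\varphi'\le\varphi+\delta.\tag{9}$$

This holds on $G$, since $R$ is still allowed. Let $S$ be any stationary rule of the original system, and let $\tau$ be the time of the first visit to $G$. By (3) for the restricted system, $\varphi'(Y_t)$ is a submartingale under $S$ until time $\tau$. On $G$ we have $\varphi'\le\gamma_S+\delta$. Elsewhere $\varphi'\le\gamma_{S'}$, where $S'$ agrees with $R$ on $G$ and with $S$ off $G$. Using (2) and then (1),

$$\varphi'(Y_0)\le E_S\varphi'(Y_{\min(\tau,n)})\le\gamma_S(Y_0)+\delta+\Pr\nolimits_S\{n<\tau<\infty\}.$$

Letting $n\to\infty$ and taking the infimum over $S$ proves (9).

Now let $0<\epsilon<1$, enumerate the states as $i_1,i_2,\cdots$, and put $\delta_n=\epsilon2^{-n-1}$ and $\varphi_0=\varphi$. At stage $n$ choose a rule $R_n$ of the current system such that $\gamma_{R_n}(i_n)\le\varphi_{n-1}(i_n)+\delta_n^2$. Fix its decisions on

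$$G^{(n)}=\{i:\gamma_{R_n}(i)\le\varphi_{n-1}(i)+\delta_n\},$$

and call the new best stationary value $\varphi_n$. By (9), $\varphi_n\le\varphi_{n-1}+\delta_n$.

Since $i_n\in G^{(n)}$, these stages determine a rule $R^*\in C''$, which agrees with $R_n$ on $G^{(n)}$ for every $n$. Under $R_n$ the process $(\gamma_{R_n}-\varphi_{n-1})(Y_t)$ is a non-negative supermartingale. Started at $i_n$, the chain therefore leaves $G^{(n)}$ with probability at most $\delta_n$. By (2),

$$\gamma_{R^*}(i_n)\le\varphi_{n-1}(i_n)+\delta_n^2+\delta_n\le\varphi(i_n)+\epsilon.$$

The proof is complete.

**4. The most favorable initial states.** In this section $c=\{c_{ik}\}$ is any bounded cost which is continuous in $k$. We write $Q^c_{T,R}$ and $V^c_T$ for the averages formed with it, and put

$$\lambda(c)=\lim_T\inf_iV^c_T(i),\qquad\lambda_R(c)=\lim_T\inf_iQ^c_{T,R}(i),\quad R\in C''.$$

Multiplied by $T$, these infima are superadditive in $T$. The limits therefore exist and equal the suprema over $T$. Plainly $\lambda(c)\le\lambda_R(c)$.

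Measures on $I$ are row vectors with norm $\|\mu\|=\sum_i|\mu(i)|$. Call a sequence $(R_n,\mu_n)$ *almost invariant* if $R_n\in C''$, the $\mu_n$ are non-negative measures of bounded mass, and $\|\mu_nP_{R_n}-\mu_n\|\to0$. For such a sequence $\mu_nc_{R_n}-\mu_nQ^c_{T,R_n}\to0$ for each fixed $T$. Hence

$$\liminf_n\{\mu_nc_{R_n}-\lambda(c)\|\mu_n\|\}\ge0.\tag{10}$$

If all the $R_n$ equal $R$, then (10) holds with $\lambda_R(c)$ in place of $\lambda(c)$.

Under (A), $C''$ is a compact metric space in the product topology. By Scheffé's lemma each row of $P_R$ is continuous in norm as a function of $R$.

LEMMA 3. *Assume* (A). *Every almost invariant sequence has a subsequence along which $R_n\to R$ and $\|\mu_n-\mu-\nu_n\|\to0$. Here $\mu\ge0$ satisfies $\mu P_R=\mu$, the $\nu_n$ have pairwise disjoint finite supports, and $(R_n,\nu_n)$ is almost invariant.*

PROOF. Pass to a subsequence with $R_n\to R$ and $\mu_n\to\mu$ pointwise. Fatou's lemma gives $\mu P_R\le\mu$. The two sides have the same finite mass, so they are equal. By dominated convergence, $\|\mu P_{R_n}-\mu\|\to0$ and $\|(\mu-\mu_n)^+\|\to0$.

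The measures $(\mu_n-\mu)^+$ tend to zero on every finite set. We can therefore select, one after another, terms which differ in norm by amounts tending to zero from their restrictions $\nu_n$ to disjoint finite sets. Almost invariance of $(R_n,\nu_n)$ follows by subtraction.

THEOREM 2. *Assume* (A), *and let $c$ be bounded and continuous in $k$. Then $\lambda_R(c)=\lambda(c)$ for some $R\in C''$. At least one of the following holds.*

(a) *Some $R\in C''$ has an invariant probability distribution $\mu$ with $\mu c_R=\lambda(c)$.*

(b) *There is an almost invariant sequence $(R_n,\nu_n)$ of probability distributions with pairwise disjoint finite supports such that $\nu_nc_{R_n}\to\lambda(c)$.*

*Moreover, for every $\epsilon>0$ there is a bounded function $v$ such that*

$$\lambda(c)-\epsilon+v(i)\le c_{ik}+\textstyle\sum_jq_{ij}(k)v(j),\qquad i\in I,\ k\in K_i.\tag{11}$$

PROOF. For $0<\alpha<1$ the contraction principle gives a bounded solution of

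$$u_\alpha(i)=\min_k\{c_{ik}+\alpha\textstyle\sum_jq_{ij}(k)u_\alpha(j)\}.$$

The minima are attained because of (A). Put $b_\alpha=(1-\alpha)\inf_iu_\alpha(i)$. Then $v=\alpha u_\alpha$ satisfies (11) with $b_\alpha$ in place of $\lambda(c)-\epsilon$. Summing this inequality along an arbitrary rule shows that $b_\alpha\le\lambda(c)$.

Take $\alpha_n\uparrow1$, a minimizing rule $R_n$ for $\alpha_n$, and a state $i_n$ with $(1-\alpha_n)u_{\alpha_n}(i_n)\le b_{\alpha_n}+1/n$. Define

$$\mu_n(j)=(1-\alpha_n)\textstyle\sum_t\alpha_n^t\Pr_{R_n}\{Y_t=j\mid Y_0=i_n\}.$$

These are probability distributions with $\|\mu_nP_{R_n}-\mu_n\|\le2(1-\alpha_n)$, and

$$\mu_nc_{R_n}\le b_{\alpha_n}+1/n\le\lambda(c)+1/n.$$

By (10), both $\mu_nc_{R_n}$ and $b_{\alpha_n}$ tend to $\lambda(c)$. This gives (11).

Apply Lemma 3. Along the subsequence,

$$\{\mu c_R-\lambda(c)\|\mu\|\}+\{\nu_nc_{R_n}-\lambda(c)\|\nu_n\|\}\to0.$$

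The second term has non-negative lower limit by (10). Also $\mu c_R\ge\lambda_R(c)\|\mu\|\ge\lambda(c)\|\mu\|$. If $\mu\ne0$, it follows that $\lambda_R(c)=\lambda(c)$, and (a) holds after normalization.

If $\mu=0$, then $\|\nu_n\|\to1$ and (b) holds after normalization. Since the supports are disjoint, there is one rule $S\in C''$ which agrees with $R_n$ on the support of $\nu_n$ for every $n$. The sequence $(S,\nu_n)$ is almost invariant, so $\lambda_S(c)\le\lim_n\nu_nc_S=\lambda(c)$. This completes the proof.

COROLLARY 1. *Assume* (A) *and* (B). *Suppose that, for each $R\in C''$, $Q_{T,R}(i)$ converges uniformly in $i$ to a constant $g^R$. Then some $R^*\in C''$ is optimal over $C$ from every state, and $V_T(i)\to g^{R^*}$ uniformly in $i$.*

PROOF. Here $\lambda_R(w)=g^R$. Choose $R^*$ with $g^{R^*}=\lambda(w)$, and use $\inf_jV_T(j)\le V_T(i)\le Q_{T,R^*}(i)$.

**5. Necessary and sufficient conditions.** We now combine the two theorems. The first consequence is that the greatest advantage over the best stationary value, for long horizons and arbitrary initial states, is already exhibited by one stationary rule.

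THEOREM 3. *Assume* (A) *and* (B), *and let $\varphi=\inf_{R\in C''}\gamma_R$ for a regular criterion. Then*

$$\lim_T\sup_i\{\varphi(i)-V_T(i)\}=\max_{R\in C''}\lim_T\sup_i\{\varphi(i)-Q_{T,R}(i)\}=-\lambda(w-\varphi),$$

*where $w-\varphi$ is the cost $w_{ik}-\varphi(i)$.*

PROOF. Put $D_T=\sup_i\{\varphi(i)-V_T(i)\}$. By Theorem 1, $E\varphi(Y_t)\ge\varphi(Y_0)$ under every rule. Hence $V_T\ge\varphi+V_T^{w-\varphi}$, and $\limsup_TD_T\le-\lambda(w-\varphi)$.

On the other hand, conditioning on the history up to time $t$ gives, under every rule,

$$N^{-1}\textstyle\sum_{s=t}^{t+N-1}EW_s\ge E\varphi(Y_t)-D_N.$$

Summing over $t<T$, we obtain $\sum_{t<T}E\{W_t-\varphi(Y_t)\}\ge-TD_N-N$. Thus $\lambda(w-\varphi)\ge-D_N$ for every $N$, and $D_T\to-\lambda(w-\varphi)$.

The same argument with only the decisions of $R$ shows that the limit belonging to $R$ is $-\lambda_R(w-\varphi)$. Theorem 2 now gives the result.

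THEOREM 4. *Under* (A) *and* (B) *the following are equivalent.*

(i) *Condition* (G) *holds.*

(ii) *For every $\epsilon>0$ there is a $T_0$ such that $Q_{T,R}(i)\ge g(i)-\epsilon$ for all $R\in C$, $i\in I$ and $T\ge T_0$.*

(iii) *The function $g$ satisfies* (3), *and for every $\epsilon>0$ there is a bounded function $v$ such that*

$$g(i)+v(i)\le\min_k\{w_{ik}+\textstyle\sum_jq_{ij}(k)v(j)\}+\epsilon,\qquad i\in I.\tag{12}$$

*When they hold,*

$$\lim_TV_T(i)=\inf_{R\in C}Q_R(i)=\inf_{R\in C''}Q_R(i),\qquad i\in I.\tag{13}$$

PROOF. Assume (G), and let $\gamma$ be the ultrafilter criterion. Then $g\le\gamma_R\le Q_R$ for each $R\in C''$, so $\varphi=g$. By Theorem 1, $g$ satisfies (3). By (G) and Theorem 3, $\lambda(w-g)\ge0$. Now (11), with $c=w-g$, gives (12).

Assume (iii). Summing (12) along any rule, we find

$$TQ_{T,R}(i)\ge\textstyle\sum_{t<T}E_Rg(Y_t)-T\epsilon-2\sup|v|\ge T\{g(i)-\epsilon\}-2\sup|v|.$$

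This gives (ii), which contains (i).

Finally, $\limsup_TV_T(i)\le\inf_{R\in C}Q_R(i)\le g(i)$ always holds, and (ii) gives $\liminf_TV_T(i)\ge g(i)$. This proves (13).

COROLLARY 2. *Assume* (A) *and* (B). *Suppose that, for each $R\in C''$, $Q_{T,R}(i)$ converges uniformly in $i$, to a limit which may depend on $i$. Then for every $\epsilon>0$ there are an $R^*\in C''$ and a $T_0$ such that*

$$Q_{T,R^*}(i)\le Q_{T,R}(i)+\epsilon,\qquad R\in C,\ i\in I,\ T\ge T_0.$$

PROOF. Condition (G) holds, and $Q_R$ is a regular criterion. By Theorem 1 there is an $R^*$ with $Q_{R^*}\le g+\epsilon/3$. Combine the uniform convergence for $R^*$ with (ii).

The hypothesis of Corollary 2 holds for every bounded cost if each chain separately satisfies Doeblin's condition, since the Cesàro means of $P_R^t$ then converge in operator norm (Doob [7], Chapter V). No relation between the constants or the ergodic classes of different rules is needed.

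The next result does not assume (G). For $R\in C$ define the fraction of time spent at infinity by

$$e_R(i)=\inf_{H\text{ finite}}\ \limsup_TT^{-1}\textstyle\sum_{t<T}\Pr_R\{Y_t\notin H\mid Y_0=i\}.$$

It vanishes exactly when the occupation distributions of $R$ from $i$ are tight.

COROLLARY 3. *Assume* (A) *and* (B). *For every $\epsilon>0$ there is an $R^*\in C''$ such that*

$$Q_{R^*}(i)\le\liminf_TQ_{T,R}(i)+e_R(i)+\epsilon,\qquad R\in C,\ i\in I.$$

*Suppose in addition that some rule of $C''$ has pathwise value at most $b$ from every state, and that $\min_kw_{ik}\ge b$ for all but finitely many $i$. Then* (G) *holds and the term $e_R(i)$ may be omitted.*

PROOF. Use the pathwise criterion, and take $R^*$ from Theorem 1. Then $Q_{R^*}\le\varphi+\epsilon$. For finite $H$ put $c=w-\varphi1_H$, and suppose $\lambda(c)<0$.

Alternative (b) of Theorem 2 is impossible, since $c\ge0$ off $H$. Alternative (a) is also impossible. Indeed, if $\mu$ is an invariant distribution of $S\in C''$, the ergodic theorem gives $\mu w_S=\mu\gamma_S\ge\mu\varphi$. Hence $\lambda(c)\ge0$. Since

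$$E_R[\varphi(Y_t);Y_t\in H]\ge\varphi(i)-\Pr\nolimits_R\{Y_t\notin H\},$$

the first assertion follows.

Under the additional hypothesis $\varphi\le b$, so the same reasoning gives $\lambda(w-\varphi)\ge0$. The remaining assertions follow from Theorem 3 and $g\le\varphi$.

**6. Policy improvement without uniform bounds.** In this section each $K_i$ is finite. The further conditions used in [6] are these.

(C) Each $R\in C''$ makes $I$ a single positive recurrent class.

(D) For each $R\in C''$ there are a constant $g^R$ and a bounded function $v^R$ with $g^R+v^R=w_R+P_Rv^R$.

(E) The $v^R$ can be chosen bounded uniformly in $R$.

(F) For each state, its stationary probability is bounded away from zero over $R\in C''$.

Theorem 3 of [6] gives an optimal rule in $C''$ under (B), (C), (D) and (E). Since (D) implies $|Q_{T,R}-g^R|\le2\sup|v^R|/T$, Corollary 1 shows that (C) and (E) can both be deleted.

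An improvement step replaces $R$ by a rule minimizing $w_{ik}+\sum_jq_{ij}(k)v^R(j)$ in every state. Under (B) through (F), it is proved in [6], Lemma 1 and Theorem 4, that the successive average costs do not increase and that a subsequence of the rules converges to an optimal rule. We show that (E) and (F) can be deleted here.

Fix a state 0, and let $\tau$ be the first time $t\ge1$ at which $Y_t=0$.

THEOREM 5. *Let each $K_i$ be finite, and assume* (B), (C) *and* (D). *Then* (E) *holds, and at least one of the following is true.*

(a) *$E_R\tau$ is bounded over all initial states and all $R\in C''$, and* (F) *holds.*

(b) *All rules in $C$ have the same average cost.*

*From any initial rule in $C''$, the average costs produced by policy improvement converge to the minimum over $C$, and every limit point of the sequence of rules is optimal.*

PROOF. Normalize by $v^R(0)=0$. Optional stopping gives

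$$v^R(Y_0)=E_R\textstyle\sum_{t<\tau}(W_t-g^R),\tag{14}$$

so the bounded solution in (D) is unique. Let $A_M$ be the set of rules with $\sup|v^R|\le M$. If $R_n\in A_M$ and $R_n\to R$, every pointwise limit point of $(g^{R_n},v^{R_n})$ solves the equations of $R$, by dominated convergence. Thus $A_M$ is closed, and $g^R$ and each $v^R(i)$ are continuous on it.

By Baire's theorem some $A_M$ contains all rules having certain prescribed decisions on a finite set $F$. We may suppose $0\in F$. For any $R\in C''$ let $\hat R$ be $R$ with its decisions on $F$ replaced by the prescribed ones. The function

$$d^R=w_R+P_Rv^{\hat R}-v^{\hat R}-g^{\hat R}$$

vanishes off $F$, is bounded by $2M+1$, and depends continuously on $R$. Subtracting the equations and stopping at $\tau$, we get

$$v^R(Y_0)-v^{\hat R}(Y_0)=E_R\textstyle\sum_{t<\tau}d^R(Y_t)-(g^R-g^{\hat R})E_R\tau.\tag{15}$$

For each initial state, $\Pr_R\{\tau>n\}$ is continuous in $R$ and decreases to zero. By Dini's theorem it does so uniformly in $R$. Choose $N$ so that $\Pr_R\{\tau>N\}\le1/2$ for all $R$ and all $Y_0\in F$. The expected number of visits to $F$ before $\tau$ is then at most $2N$ from any state. Hence the first term on the right of (15) is bounded uniformly in $R$ and $Y_0$.

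Call this term $\Phi(R)$ when $Y_0=0$. The times $t\ge n$ contribute to it at most $2N(2M+1)\Pr_R\{\tau>n\}$ in absolute value. So $\Phi$ is a uniform limit of continuous functions, and is continuous. By (15),

$$\Phi(R)=(g^R-g^{\hat R})E_R[\tau\mid Y_0=0].\tag{16}$$

Suppose first that $E_R\tau$ is uniformly bounded. Then (14) gives (E), and the stationary probability of 0 is bounded away from zero. For each $j$, Dini's theorem gives an $n$ such that, under every $R\in C''$, $j$ is reached from 0 within $n$ steps with probability at least $1/2$. The stationary probability of $j$ is then at least $1/(2n)$ times that of 0. Thus (a) holds.

Suppose next that $E_R\tau$ is not uniformly bounded. Let $c$ be 1 in state 0 and 0 elsewhere. Then $\lambda(c)=0$. For otherwise 0 would be visited within a fixed time, with probability bounded away from zero, from every state and under every rule. Alternative (a) of Theorem 2 is excluded by (C), so there is a sequence $(R_n,\nu_n)$ as in its alternative (b). Passing to a subsequence, we may suppose that $\nu_nw_{R_n}$ tends to a number $b$.

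The rules which agree with $R_n$ on the support of $\nu_n$ for all large $n$ are dense in $C''$. Let $R$ be one of them. Then $(R,\nu_n)$ is almost invariant, and (D) gives $g^R=b$. Also $\lambda_R(c)=0$ by (10), so $E_R\tau$ is unbounded in the initial state. The other terms of (15) are bounded, and therefore $g^R=g^{\hat R}$.

By (16), $\Phi$ vanishes on a dense set, hence everywhere. So $g^R=g^{\hat R}$ for all $R\in C''$, and (15) gives (E). It follows that $g^R$ is continuous on $C''$ and thus identically $b$. Corollary 1, applied to $w$ and to $1-w$, shows that every rule in $C$ has average cost $b$. Thus (b) holds.

The last assertion is immediate in case (b). In case (a) all the hypotheses of [6] hold, and it follows from the result quoted above and the continuity of $g^R$.

**7. Remarks.** Cavazos-Cadena [2] derived uniform recurrence from bounded solvability of the optimality equation for a whole class of costs. Theorem 5 derives it from (C) and (D) for a single cost, provided that not all rules are equally good. This accounts for the observation in [6] that its conditions do not reach the usual inventory and replacement models. They cannot hold in any non-trivial problem with unbounded mean passage times. The second part of Corollary 3 shows that (G) is not restricted in this way.

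Sections 3 to 5 apply equally to randomized stationary rules, on replacing $K_i$ by the set of probability distributions over it.

Two limitations should be noted. Condition (G) is necessary for the uniform statement (ii) of Theorem 4, but it is only sufficient for (13), and we have not characterized (13) at a single initial state. Also, the costs are bounded throughout. This is used in (2), where an event of small probability must have a small effect on the cost.
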